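# Counting CTL in Polynomial Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laroussinie, Meyer and Petonnet proved that model checking is P-complete for $\mathsf{CCTL}_{\pm1}$. In this extension of CTL, each Until modality carries one counting constraint, with coefficients $\pm1$ and a threshold written in binary. We give a short proof of their theorem. The truth values of an Until formula, taken over all thresholds, form the orbit of a single Boolean map, which one fixed-point iteration computes in polynomial time. The argument for the upper bound is self-contained, and it treats both path quantifiers and all five comparison operators at once.

## 1. Introduction

Model checking asks whether a finite transition system satisfies a temporal formula. For the branching-time logic CTL this takes polynomial time, and one would like to know which quantitative features can be added at no greater cost.

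Laroussinie, Meyer and Petonnet [LMP13] studied this question for modalities that count the states satisfying given sub-formulas. Their logic $\mathsf{CCTL}_{\pm1}$ allows constraints $\sum_h \pm\,\sharp\varphi_h \sim k$. For instance, $\mathsf{A}\top\mathsf{U}_{[\sharp\mathtt{send}-\sharp\mathtt{receive}=1000]}\mathtt{alarm}$ says that every run raises an alarm at some moment when exactly 1000 messages are pending. This logic is strictly more expressive than CTL. Their main algorithmic theorem is that its model-checking problem is nevertheless P-complete, even with $k$ in binary [LMP13, Theorem 4.4]. We reprove this theorem, together with the proposition on weighted structures behind it. We do not revisit their results on other logics or on satisfiability.

The difficulty is that the running sum is unbounded in both directions, the threshold is exponentially large, and a counterexample to a universal formula may be an infinite run. The original proof distinguishes six cases, according to the quantifier and the constraint. It uses shortest paths with negative cycles, several relations describing paths of weight zero, and auxiliary Kripke structures with up to four copies of the state space. A further reduction brings the weights down to $\{-1,0,1\}$.

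We replace all of this with one observation. The usual fixed-point equations for Until, written for all thresholds, can be arranged as a recurrence
$$X_0=G(X_0,X_1),\qquad X_n=F(X_{n-1},X_n,X_{n+1})\quad(n\ge1)$$
on Boolean vectors. Its least solution has the form $X_n=f^n(y)$. The map $f$ is built from disjunctions alone or from conjunctions alone, so it is easy to compute and to raise to a large power. No path has to be decomposed, and infinite runs need no separate algorithm.

The ingredients have well-known antecedents. Iterating over maps rather than sets is the functional approach of Sharir and Pnueli [SP81], which Burkart and Steffen [BS92] used in model checking. Reps, Horwitz and Sagiv [RHS95] showed that distributive maps make this approach polynomial. Our equation for $f$ is a Boolean analogue of the quadratic matrix equation for quasi-birth-death processes [Neu81], which are probabilistic one-counter automata [EWY10]. Grouping counter values into levels is also customary in that theory. Repeated squaring for binary thresholds is already used in [LMP13], which extends the result of [LST03] for weights in $\{0,1\}$. Our contribution is to combine these ideas into a direct proof of the whole theorem.

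Related logics have been handled through pushdown automata. Axelsson et al. [AHK+10] constrain Until by context-free languages. Decker et al. [DHL+17] reduce frequency constraints to systems with one integer counter, and then call the algorithm of [BEM97] for Büchi pushdown systems. Following that route here would require a compact stack encoding of $k$, and would leave the unbounded counter and the infinite runs to the pushdown algorithm. The only outside result we use is the P-hardness of CTL model checking, for the lower bound.

Section 2 fixes the definitions. Section 3 contains the proof, first for weighted structures and then for counting constraints.

## 2. Definitions

### 2.1. Models

Fix a set $\mathsf{AP}$ of atomic propositions.

**Definition 2.1.** A *Kripke structure* $\langle Q,R,\ell\rangle$ consists of a finite set of states $Q$, transitions $R\subseteq Q\times Q$ and a labelling $\ell:Q\to2^{\mathsf{AP}}$. In a *durational Kripke structure* (DKS), $R$ is instead a finite subset of $Q\times\mathbb Z\times Q$, and $d$ is called the *weight* of $(q,d,q')$. In both cases every state must have an outgoing transition.

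A *run* is an infinite sequence of consecutive transitions. We write $q_0,q_1,\dots$ for its states and, in a DKS, $d_i$ for the weight of its transition from $q_i$ to $q_{i+1}$.

### 2.2. Counting CTL

Throughout, $\sim$ is one of $<,\le,=,\ge,>$, and thresholds $k\in\mathbb Z$ are written in binary.

**Definition 2.2.** The formulas and constraints of $\mathsf{CCTL}_{\pm1}$ are
$$\varphi,\psi::=P\mid\neg\varphi\mid\varphi\wedge\psi\mid\mathsf E\varphi\mathsf U_{[C]}\psi\mid\mathsf A\varphi\mathsf U_{[C]}\psi,\qquad C::=\sum_{h=1}^{p}\alpha_h\cdot\sharp\varphi_h\sim k,$$
where $P\in\mathsf{AP}$, the $\varphi_h$ are formulas and $\alpha_h\in\{-1,1\}$. The fragment with all $\alpha_h=1$ and $k\ge0$ is $\mathsf{CCTL}_1$.

Formulas are evaluated at states of a Kripke structure. Propositions and Boolean connectives have their usual meaning, and $\top$ stands for true. The quantifiers $\mathsf E$ and $\mathsf A$ mean "for some run" and "for every run" from the current state. A run satisfies $\varphi\mathsf U_{[C]}\psi$ if, for some $i\ge0$,
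$$q_i\models\psi,\qquad q_j\models\varphi\ \text{ for all }j<i,\qquad\sum_{h=1}^p\alpha_h\cdot\bigl|\{j<i: q_j\models\varphi_h\}\bigr|\sim k.$$

The logic TCTL is defined in the same way over a DKS. Its modality is written $\varphi\mathsf U_{\sim k}\psi$, and the third condition becomes $d_0+\dots+d_{i-1}\sim k$.

## 3. Model checking

### 3.1. Weighted Until modalities

We begin with a single modality over a DKS.

**Proposition 3.1.** *Consider a DKS with weights in $[-W,W]$, for an integer $W\ge1$, and let $\Phi$ be $\mathsf E\varphi\mathsf U_{\sim k}\psi$ or $\mathsf A\varphi\mathsf U_{\sim k}\psi$. Given the states satisfying $\varphi$ and those satisfying $\psi$, one can compute the states satisfying $\Phi$ in time polynomial in $|Q|$, $W$ and the bit length of $k$.*

Let $\odot$ denote $\vee$ if the quantifier of $\Phi$ is $\mathsf E$, and $\wedge$ if it is $\mathsf A$. Boolean vectors, sequences and maps are ordered pointwise, with $0<1$.

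Call a pair $(q,c)\in Q\times\mathbb Z$ a *goal* if $q\models\psi$ and $0\sim c$. Call any other pair *open* if $q\models\varphi$, and *dead* otherwise. We introduce one Boolean unknown and one equation for each pair:
$$x(q,c)=\begin{cases}1&\text{if $(q,c)$ is a goal,}\\ 0&\text{if $(q,c)$ is dead,}\\ \displaystyle\bigodot_{(q,d,q')\in R}x(q',c-d)&\text{if $(q,c)$ is open.}\end{cases}\tag{1}$$
Let $s(q,c)$ be the truth value at $q$ of $\Phi$ with its threshold replaced by $c$. The next lemma is the standard fixed-point description of Until.

**Lemma 3.2.** *The function $s$ is the least solution of (1).*

*Proof.* Along a run from $q$, put $c_i=c-(d_0+\dots+d_{i-1})$. The condition $d_0+\dots+d_{i-1}\sim c$ then reads $0\sim c_i$. Hence the run satisfies $\varphi\mathsf U_{\sim c}\psi$ exactly when the sequence $(q_i,c_i)_{i\ge 0}$ contains a goal preceded only by open pairs. Since every state has a run, it follows that $s$ solves (1).

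Let $t$ be any solution, and suppose $t(q,c)=0$. When $t$ vanishes at an open pair, it also vanishes after every transition (for $\mathsf E$) or after some transition (for $\mathsf A$). So along every run from $q$ (for $\mathsf E$), or along some run (for $\mathsf A$), $t$ vanishes up to and including the first pair that is not open, if there is one. That pair cannot be a goal. Thus $s(q,c)=0$, which proves $s\le t$. ∎

A *clause* is either a constant $0$ or $1$, or the $\odot$ of a non-empty set of variables. A *$\odot$-map* is a map between Boolean vectors each of whose coordinates is a clause. We store it as its list of clauses, and use two properties.

- **(a)** The $\odot$-maps are monotone and closed under composition. Indeed, substituting clauses into a clause amounts to taking a union of sets of variables and simplifying constants. With $O(m)$ inputs and outputs, a composition costs $O(m^3)$ operations.
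- **(b)** A strictly increasing chain of clauses in $m$ variables has at most $m+2$ members. Indeed, apart from the two constants, the sets of variables strictly grow along the chain (for $\vee$) or strictly shrink (for $\wedge$).

We now fold $\mathbb Z$ at the origin and cut it into layers of width $W$. Let $m=2W|Q|$.

**Lemma 3.3.** *The unknowns of (1) can be grouped into vectors $X_0,X_1,\dots$ of $m$ bits each, so that (1) becomes*
$$X_0=G(X_0,X_1),\qquad X_n=F(X_{n-1},X_n,X_{n+1})\quad(n\ge1),\tag{2}$$
*where $F$ and $G$ are $\odot$-maps computable in time polynomial in $m$.*

*Proof.* Every integer equals $\langle n,r\rangle$ for exactly one pair of integers $n\ge0$ and $-W\le r<W$, where
$$\langle n,r\rangle=\begin{cases}r+nW&\text{if }r\ge0,\\ r-nW&\text{if }r<0.\end{cases}$$
Let $X_n$ be the vector whose coordinate $(q,r)$ is $x(q,\langle n,r\rangle)$.

The equations for $X_0$ involve only integers in $[-2W,2W)$, hence only $X_0$ and $X_1$. They define $G$.

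Now let $n\ge1$. The integer $\langle n,r\rangle$ is positive if $r\ge0$ and negative if $r<0$. So whether $(q,\langle n,r\rangle)$ is a goal, dead or open does not depend on $n$. For a weight $d$, we have $|d|\le W$, so we can write $r-d=r'+eW$ with $0\le r'<W$ if $r\ge0$, and $r-d=r'-eW$ with $-W\le r'<0$ if $r<0$, in each case with $e\in\{-1,0,1\}$. Then
$$\langle n,r\rangle-d=\langle n+e,r'\rangle,$$
and $e,r'$ do not depend on $n$. The equations for $X_n$ are therefore those for $X_1$ with the indices shifted. They define $F$. ∎

The following lemma is the heart of the proof.

**Lemma 3.4.** *Given $\odot$-maps $F$ and $G$, one can compute, in time polynomial in $m$, a vector $y\in\{0,1\}^m$ and a $\odot$-map $f:\{0,1\}^m\to\{0,1\}^m$ such that $(f^n(y))_{n\ge0}$ is the least solution of (2).*

*Proof.* Start from the zero vector $y_0$ and the constant zero map $f_0$, and set
$$y_{i+1}=G\bigl(y_i,f_i(y_i)\bigr),\qquad f_{i+1}(u)=F\bigl(u,\,f_i(u),\,f_i(f_i(u))\bigr).\tag{3}$$

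*The iteration stops.* By (a), each $f_i$ is a $\odot$-map, and each round costs $O(m^3)$ operations. We have $y_0\le y_1$ and $f_0\le f_1$. All the maps in (3) are monotone, so by induction $y_i\le y_{i+1}$ and $f_i\le f_{i+1}$ for all $i$. Each of the $m$ bits of $y_i$ therefore changes at most once. By (b), each of the $m$ clauses of $f_i$ changes at most $m+1$ times. After at most $m(m+2)$ rounds we thus reach a pair $(y,f)$ such that
$$y=G\bigl(y,f(y)\bigr),\qquad f(u)=F\bigl(u,f(u),f(f(u))\bigr)\quad\text{for all }u.\tag{4}$$

*The orbit is a solution.* The first equation of (4) is the equation for $X_0$. The second, at $u=f^{n-1}(y)$, is the equation for $X_n$.

*It is the least one.* Let $(T_n)_{n\ge0}$ be any solution of (2). We show by induction on $i$ that
$$y_i\le T_0\qquad\text{and}\qquad f_i(T_n)\le T_{n+1}\ \text{ for all }n\ge0.$$
This is clear for $i=0$. If it holds for $i$, then $f_i(y_i)\le f_i(T_0)\le T_1$ and $f_i(f_i(T_n))\le f_i(T_{n+1})\le T_{n+2}$. Hence
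$$y_{i+1}\le G(T_0,T_1)=T_0,\qquad f_{i+1}(T_n)\le F(T_n,T_{n+1},T_{n+2})=T_{n+1}.$$
It follows that $y\le T_0$ and $f(T_n)\le T_{n+1}$ for all $n$. Since $f$ is monotone, $f^n(y)\le T_n$ for all $n$. ∎

*Proof of Proposition 3.1.* Compute $F$ and $G$ by Lemma 3.3, and then $y$ and $f$ by Lemma 3.4. Write $k=\langle n,r\rangle$, which takes one integer division. By Lemma 3.2, $q\models\Phi$ if and only if coordinate $(q,r)$ of $f^n(y)$ is $1$. As $n\le|k|$, repeated squaring yields $f^n$ with $O(\log(|k|+2))$ compositions, each of cost $O(m^3)$ by (a). ∎

**Example 3.5.** Take one state $q$ with two loops, of weights $1$ and $-1$, and the path formula $\top\mathsf U_{=k}\top$. Here $X_n=(x(q,n),\,x(q,-n-1))$, $G(u,v)=(1,\,u_1\odot v_2)$ and $F(u,v,w)=u\odot w$.

For $\mathsf E$, the iteration ends with $y=(1,1)$ and $f$ the identity, so the formula holds for every $k$. For $\mathsf A$, it ends with $y=(1,0)$ and $f=0$, so the formula holds only for $k=0$. In the latter case, $(1,1)$ and the identity also satisfy (4). Starting from zero excludes them, and this is how the algorithm accounts for runs that avoid the goal forever.

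### 3.2. Counting constraints

**Theorem 3.6** ([LMP13, Theorem 4.4]). *Deciding whether a given state of a Kripke structure satisfies a given $\mathsf{CCTL}_{\pm1}$ formula, with thresholds in binary, is P-complete.*

*Proof.* We compute the states satisfying each sub-formula, innermost first, including the sub-formulas that occur in constraints. Propositions and Boolean connectives are immediate.

Consider $\mathsf E\varphi\mathsf U_{[C]}\psi$ or $\mathsf A\varphi\mathsf U_{[C]}\psi$, where $C$ is $\sum_{h=1}^p\alpha_h\cdot\sharp\varphi_h\sim k$. Give every transition leaving a state $q$ the weight
$$\sum_{h\,:\,q\models\varphi_h}\alpha_h\ \in[-p,p].$$
Along any run, $d_0+\dots+d_{i-1}$ is then $\sum_h\alpha_h\cdot|\{j<i:q_j\models\varphi_h\}|$. So, treating $\varphi$ and $\psi$ as atomic, the same runs satisfy $\varphi\mathsf U_{[C]}\psi$ and $\varphi\mathsf U_{\sim k}\psi$. Proposition 3.1 applies with $W=p$, which is at most the size of the formula. This proves membership in P.

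For hardness, model checking of CTL over Kripke structures is P-hard (see [Sch03]). CTL embeds in $\mathsf{CCTL}_1$ by writing $\varphi\mathsf U\psi$ as $\varphi\mathsf U_{[\sharp\top\ge0]}\psi$ and $\mathsf X\varphi$ as $\top\mathsf U_{[\sharp\top=1]}\varphi$. ∎

The two other P-completeness results of [LMP13, Section 4.1] follow.

**Corollary 3.7.** *Model checking is P-complete for $\mathsf{CCTL}_1$, and for TCTL over DKS with weights in $\{-1,0,1\}$.*

*Proof.* The preceding proof covers $\mathsf{CCTL}_1$. For TCTL, apply Proposition 3.1 with $W=1$ to each Until sub-formula in turn. Hardness again comes from CTL: give every transition weight $1$, and use the subscripts $\ge0$ and $=1$. ∎

## 4. Conclusion

The algorithm for one modality consists of iteration (3) followed by repeated squaring. The comparison operator only determines which pairs are goals, and the path quantifier only determines whether $\odot$ is $\vee$ or $\wedge$. Correctness of the iteration needs nothing beyond monotonicity. Its polynomial cost comes from the fact that a single modality never mixes the two connectives.

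The running time is polynomial in the value of $W$. For arbitrary integer coefficients, the same proof therefore gives polynomial time when they are written in unary, but only exponential time when they are written in binary.
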